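# LEARN EVERY USER, COUNT THE MISTAKES: SHARP CONVERGENCE OF DUAL BEYOND MODERATE LOGITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DUAL learns a user's preference weights and acceptance threshold with a logistic Kalman recursion, choosing between acceptability and pairwise questions by information gain. Its convergence theorem requires every true logit to be at most $\operatorname{arcosh}(3)$ in magnitude. We weaken this hypothesis and sharpen the conclusions. For every user, the unmodified policy has bounded estimates and linearly growing precision, and it converges with positive probability. It converges almost surely when the logit bound fails on at most a universal fraction of candidate pairs. This allows logits of order $\sqrt d$ with $d$ features. A guard that changes only finitely many questions gives almost-sure convergence for every user, without changing the recursion. Under convergence, normalized precision tends to the D-optimal mixture of the two questions, the error obeys an exact law of the iterated logarithm, and the distance to the joint fit is $O(\log^2 n/n)$. We also derive the limit law of the number of serving mistakes on the $\sqrt T$ scale. In a high-dimensional regime, mixing reduces ranking mistakes by a factor $\sqrt2$ at no leading-order cost in acceptance mistakes. With one feature it can be harmful. Almost-sure convergence of the unguarded policy for all users remains open.

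## 1 INTRODUCTION

A user with firm tastes answers some questions almost deterministically. Such answers are difficult for a recursive learner. It records the curvature of each answer at its current estimate and never revises it. An early error can therefore leave too much confidence in one direction, and that confidence affects which questions are asked next.

Anonymous (2027), which we call the DUAL paper, analyzes this loop for a system that serves one of two responses or abstains. Its Theorem 3 proves almost-sure convergence when every answer probability lies between about $0.146$ and $0.854$. For other users its result is conditional on an event whose probability is not bounded below. The theorem also gives no rate for serving mistakes. Can the same recursion learn firmer users, and how many mistakes does it make while learning?

We address these questions by separating the threshold from the weights. Either question type informs the weights, whatever the policy chooses. After recentering, the threshold follows a scalar recursion, which we control with a new correction to the usual quadratic energy. We contribute the following results.

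1. **Convergence beyond moderate logits.** Unmodified DUAL is stable for every user (Proposition 1). It converges with positive probability for every user, and almost surely under a dimension-free tail condition. With finitely many changed questions, it converges almost surely for every user (Theorem 2).
2. **Exact limits.** We identify the limiting precision, the exact almost-sure error rate and the limit law of serving mistakes. We also show that the Hessian-norm radius of the approximation certificate vanishes (Theorem 3).
3. **The value of a second question type.** The limit law gives a direct comparison with acceptability-only questioning. We exhibit users for whom mixing helps and users for whom it hurts (Proposition 4).

## 2 Related Work

**Recursive logistic estimation.** The closest result is Theorem 3 of the DUAL paper. We reuse its model, its energy identity, its restoring term $D$ and its observation that few answers leave a deterministic grid. The quadratic energy is classical in stochastic regression (Lai & Wei, 1982). For independent observations, Bercu et al. (2020) prove consistency and asymptotic normality with a curvature floor, and de Vilmarest & Wintenberger (2021) bound the cumulative risk of a similarly modified recursion. Zhang et al. (2022) allow dependent regressors with binary observations, but project their estimates. Our recursion has no floor or projection. The guard's analysis borrows the population loss as a Lyapunov function from Bercu et al. Safeguards that act only finitely often are also an established idea, as in expanding truncations (Chen, 2002).

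**Sequential optimal design.** Greedy construction of D-optimal designs goes back to Wynn (1970). Pronzato (2006) and Pronzato & Wang (2020) treat streaming candidates at a fixed nominal parameter. Freise et al. (2019) and Li & Zhao (2024) prove optimality and asymptotic normality when greedy selection is combined with full maximum-likelihood fits on a compact parameter set. Our log-determinant argument follows this literature. The additional difficulty is that an unconstrained one-pass estimate selects the questions, so its consistency does not follow from likelihood theory.

**Absolute and comparative feedback.** Shah et al. (2016) compare cardinal and ordinal measurements by minimax estimation error. Guo et al. (2019) select comparisons to supplement absolute labels, and Fageot et al. (2026) combine comparisons with ratings. We compare leading constants for three-action serving mistakes.

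## 3 Problem Formulation

**User and candidates.** We keep the stochastic model of the DUAL paper. The user is $\eta^\star=(v^\star,b^\star)\in\mathbb R^k$, with weights $v^\star\in\mathbb R^d$, threshold $b^\star$ and $k=d+1$. Interaction $t$ presents feature vectors $X_t^A,X_t^B$. All feature vectors are independent and uniform on $[-1,1]^d$. Unmarked norms are Euclidean or operator norms.

**Serving mistakes.** Serving A, serving B and abstaining have values $v^{\star\top}X^A-b^\star$, $v^{\star\top}X^B-b^\star$ and $0$. The reference action has the largest value, with a fixed tie rule. Any other action is a mistake. We write $N_T$ for the number of mistakes in $T$ interactions.

**Feedback.** A pair has two absolute designs, $(X^A,-1)$ and $(X^B,-1)$, and one pairwise design $(\Delta,0)$, where $\Delta=X^A-X^B$. Each has norm at most $Z=2\sqrt d$. Given all pairs and all earlier answers, the answer $r\in\{0,1\}$ to design $z$ satisfies

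$$\Pr(r=1)=\sigma(z^\top\eta^\star),\qquad \sigma(u)=1/(1+e^{-u}).$$

**Moderate logits.** For a true logit $u$ and a prediction error $a$, put

$$D(a,u)=2a\{\sigma(u+a)-\sigma(u)\}-\sigma'(u+a)a^2. \tag{1}$$

Call $u$ *moderate* if $D(a,u)\ge0$ for all $a$. Every $|u|\le\operatorname{arcosh}(3)$ is moderate (Anonymous, 2027, Appendix C.4, Step 1). Taking $a=-u$ shows that no $|u|\ge4$ is moderate. Define

$$\delta(\eta^\star)=\Pr(\text{one of a fresh pair's three true logits is not moderate}).$$

The hypothesis of the earlier theorem implies $\delta(\eta^\star)=0$.

## 4 DUAL and a Guard on Its Questions

### 4.1 The exact policy

After $n$ answers the belief is $\mathcal N(\mu_n,\Lambda_n^{-1})$, starting from $\mu_0=0$ and $\Lambda_0=\lambda I$ with $\lambda>0$. DUAL takes the action that its belief considers most likely to be the reference action. Its absolute question concerns the served response or, after abstention, the response with the larger predicted utility. Between this question and the pairwise one, it *greedily* selects the larger score

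$$G(z)=\tfrac12\log\{1+\sigma'(z^\top\mu)\,z^\top\Lambda^{-1}z\}.$$

Each block of $L$ interactions receives exactly $Q$ answers, where $1\le Q\le L$. While allowance remains, DUAL asks if the score reaches a fixed cutoff $\tau_G>0$, or if the remaining allowance equals the number of remaining interactions. Answer $r_n$ to design $z_n$ gives

$$h_n=\sigma'(z_n^\top\mu_{n-1}),\quad \Lambda_n=\Lambda_{n-1}+h_nz_nz_n^\top,\quad \mu_n=\mu_{n-1}+\Lambda_n^{-1}z_n\{r_n-\sigma(z_n^\top\mu_{n-1})\}. \tag{2}$$

We call this policy *exact DUAL*. The last $Q$ positions of each block form the *grid*.

### 4.2 Guarding the choice of question

**Procedure 1 (Guarded DUAL).** Fix $\gamma>0$ and put $n_j=Q\,j!$. Epoch $j\ge1$ consists of answers $n_j+1,\dots,n_{j+1}$.

1. Use exact DUAL unless step 2 applies.
2. If epoch $j$ used exact DUAL and $\max_{n_j\le n\le n_{j+1}}\|\mu_n-\mu_{n_j}\|>\gamma/j^2$, then epoch $j+1$ asks only pairwise questions, at the grid positions.

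The guard stores one extra vector and needs no bound on $\eta^\star$. The serving rule, the quota and recursion (2) are unchanged.

## 5 Structural Analysis

We first establish stability, then convergence, and finally the exact limits. All results hold for every $d,\lambda,\tau_G,Q,L$ and $\gamma$. A subscript $\omega$ permits constants that depend on the sample path. Let $\mathcal C=\{\mu_n\to\eta^\star\}$.

**Stability.** The first result places no condition on the user.

**Proposition 1 (Stability for every user).** *Under exact DUAL, almost surely,*
$$\sup_n\|\mu_n\|<\infty,\qquad \lambda_{\min}(\Lambda_n)=\Theta_\omega(n).$$
*Almost surely on the complement of $\mathcal C$, the sequence $\mu_n$ has no limit and $\liminf_n\|\mu_n-\eta^\star\|>0$.*

Thus the only possible failure is a bounded oscillation away from the truth.

**Theorem 2 (Convergence beyond moderate logits).** *There is a universal constant $\delta_0>0$ such that the following hold.*

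*(a) If $\delta(\eta^\star)\le\delta_0$, exact DUAL has $\Pr(\mathcal C)=1$.*

*(b) For every $\eta^\star\in\mathbb R^k$, exact DUAL has $\Pr(\mathcal C)>0$.*

*(c) For every $\eta^\star\in\mathbb R^k$, guarded DUAL has $\Pr(\mathcal C)=1$, and almost surely it uses only finitely many pairwise-only epochs.*

To illustrate (a), let $|b^\star|\le1$. All three logits are moderate when both utilities have magnitude at most $3/4$. Hoeffding's inequality then gives $\delta(\eta^\star)\le4\exp\{-9/(32\|v^\star\|^2)\}$. Hence (a) covers a Euclidean ball $\|v^\star\|\le c_0$ whose radius does not depend on $d$. Pairwise logits in this ball reach $2c_0\sqrt d$, so no dimension-free bound on the largest logit covers it. We have not evaluated $\delta_0$ numerically.

*Proof sketch.* The corrected energy has no positive drift unless the weight error affects the current logit by more than $1/8$. This holds however large the threshold error is. It follows that a small normalized energy at arbitrarily late times forces convergence. We reach small energy by a dimension-free bootstrap in (a), by continuation in the user parameter in (b), and by pairwise-only epochs in (c). Appendix A gives the proofs.

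**The joint fit and its certificate.** Let $\widehat\eta_n$ minimize
$$F_n(\eta)=\tfrac\lambda2\|\eta\|^2+\sum_{j\le n}\{\log(1+e^{z_j^\top\eta})-r_jz_j^\top\eta\}.$$
Write $\|x\|_H^2=x^\top Hx$, and set
$$H_n=\nabla^2F_n(\mu_n),\quad \nu_n=\|\nabla F_n(\mu_n)\|_{H_n^{-1}},\quad \rho_n=\max_{j\le n}\|z_j\|_{H_n^{-1}},\quad \chi_n=\rho_n\nu_n.$$
Proposition 2 of the DUAL paper, a form of self-concordant localization (Marteau-Ferey et al., 2019), states that $\chi_n<1$ implies
$$\|\mu_n-\widehat\eta_n\|_{H_n}\le R_n:=-\log(1-\chi_n)/\rho_n. \tag{3}$$

**The optimal mixture.** Suppose $v^\star\ne0$, and let $X^+$ be the candidate with the larger true utility. For $z_a=(X^+,-1)$ and $z_p=(\Delta,0)$, put $J_c=\sigma'(z_c^\top\eta^\star)z_cz_c^\top$. Mixing these questions attains the information matrices
$$\mathcal M=\{\mathbb E[\pi J_a+(1-\pi)J_p]:\ \pi\text{ is a measurable function of the pair with values in }[0,1]\}.$$
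This set is convex, and it is compact by weak compactness of the rules $\pi$. It contains $M_a=\mathbb EJ_a\succ0$. Hence $\log\det$ has a unique maximizer $M^\star$ on $\mathcal M$.

**The cost of an estimation error.** Let $U=v^{\star\top}X$ have density $f$, and let $(X',U')$ be an independent copy of $(X,U)$. For $|b^\star|<\|v^\star\|_1$ and $e=(e_v,e_b)$, define $\Gamma=\Gamma_{\rm acc}+\Gamma_{\rm rank}$ by
$$\begin{aligned}
\Gamma_{\rm acc}(e)&=2f(b^\star)\Pr(U<b^\star)\,\mathbb E\big[|e_v^\top X-e_b|\ \big|\ U=b^\star\big],\\
\Gamma_{\rm rank}(e)&=\int_{b^\star}^\infty f(u)^2\,\mathbb E\big[|e_v^\top(X-X')|\ \big|\ U=U'=u\big]\,du .
\end{aligned}\tag{4}$$
The conditional laws are uniform on sections of the cube. The first term measures confusion between serving and abstaining. The second measures confusion between A and B.

**Theorem 3 (Exact limits).** *Run exact or guarded DUAL.*

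*(a) Almost surely on $\mathcal C$,*
$$\|\mu_n-\widehat\eta_n\|+\chi_n+\frac{R_n}{\sqrt{\lambda_{\min}(H_n)}}=O_\omega\Big(\frac{\log^2n}{n}\Big),\qquad R_n=O_\omega\Big(\frac{\log^2n}{\sqrt n}\Big).$$

*(b) If $v^\star\ne0$, then almost surely on $\mathcal C$,*
$$\frac{\Lambda_n}{n}\to M^\star,\qquad \limsup_n\frac{n\|\mu_n-\eta^\star\|_{M^\star}^2}{2\log\log n}=1,\qquad N_T=O_\omega\big(\sqrt{T\log\log T}\big).$$

*(c) If $v^\star\ne0$ and $\Pr(\mathcal C)=1$, then $\Lambda_n^{1/2}(\mu_n-\eta^\star)\Rightarrow\mathcal N(0,I)$. If also $|b^\star|<\|v^\star\|_1$, then*
$$\frac{N_T}{\sqrt T}\ \Rightarrow\ \sqrt{\frac LQ}\int_0^1\Gamma\big((M^\star)^{-1/2}\mathcal B_s\big)\,\frac{ds}{s}, \tag{5}$$
*where $\mathcal B$ is a standard Brownian motion in $\mathbb R^k$.*

Appendix B proves the theorem. Together, these results contain the earlier convergence theorem (Table 1). They also show that a loose guard rarely disturbs a successful run. On $\mathcal C$, exact DUAL moves by $o(j^{-2})$ during epoch $j$. The probability that it converges and yet fails one of the guard's tests therefore tends to zero as $\gamma\to\infty$.

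| | DUAL paper | This paper |
|---|---|---|
| Almost-sure convergence | All logits bounded by $\operatorname{arcosh}(3)$ | $\delta(\eta^\star)\le\delta_0$; every user with the guard |
| Minimum precision | $\Omega_\omega(n/\log n)$, bounded logits | $\Theta_\omega(n)$, every user |
| Parameter error | $O_\omega(\log^{1+\epsilon}n/\sqrt n)$ | $\sqrt{\log\log n/n}$, exact constant |
| Distance to joint fit | $O_\omega(\log^{3/2}n/\sqrt n)$ | $O_\omega(\log^2n/n)$ |
| Serving mistakes | $o(T)$ | Limit law of $N_T/\sqrt T$ |

Table 1: Comparison with Theorem 3 and Appendix C.4 of the DUAL paper. The last three rows hold under the respective hypotheses.

## 6 When Do Two Question Types Beat One?

The *absolute-only* policy is DUAL with the pairwise question removed. The proofs of Theorems 2(a) and 3 apply to it with $\mathcal M=\{M_a\}$. For $\xi\sim\mathcal N(0,I)$, put $\mathcal R(M)=\mathbb E\,\Gamma(M^{-1/2}\xi)$, and define $\mathcal R_{\rm acc}$ and $\mathcal R_{\rm rank}$ likewise. The limit in (5) has mean $2\sqrt{L/Q}\,\mathcal R(M^\star)$. At equal answer counts, we therefore compare $\mathcal R(M^\star)$ with $\mathcal R(M_a)$.

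**Proposition 4 (Mixing can help or hurt).**

*(a) Let $d\to\infty$ along users with $v^\star\ne0$, $\|v^\star\|^2\log d\to0$ and a fixed acceptance rate $\Pr(U\ge b^\star)\in(0,1)$. Every rule attaining $M^\star$ has $\mathbb E\pi\sim2/d$, and*
$$\frac{\mathcal R_{\rm acc}(M^\star)}{\mathcal R_{\rm acc}(M_a)}\to1,\qquad \frac{\mathcal R_{\rm rank}(M^\star)}{\mathcal R_{\rm rank}(M_a)}\to\frac1{\sqrt2}.$$

*(b) If $d=1$ and $\eta^\star=(t,t/3)$, then $\mathcal R(M^\star)>\mathcal R(M_a)$ for all sufficiently small $t>0$.*

Both families eventually satisfy Theorem 2(a), so the comparison applies to unguarded DUAL. Appendix C gives the proof. Table 21 of the DUAL paper reports a pattern similar to (a), with the clearest gain in the choice between responses. That experiment uses different features and is not covered by the proposition.

## 7 Conclusion

DUAL's stability does not require moderate logits. Its almost-sure convergence requires them only on most pairs, and the guard removes the requirement entirely. Under convergence, the recursion tracks the joint fit and its questions become D-optimal. D-optimal questions need not make fewer serving mistakes than absolute questions alone.

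We have not excluded bounded oscillation of unguarded DUAL when $\delta(\eta^\star)>\delta_0$. Our results are asymptotic, and they do not bound the time of the guard's last intervention. They retain uniform features and a correctly specified user.

## A Proofs of Stability and Convergence

The letters $C,c$ denote positive universal constants. The letters $K,\kappa$ denote positive constants that may depend on the path and on all parameters. Their values can change between occurrences. Sections A.1–A.4 apply to both policies.

### A.1 Notation and elementary facts

Write $e_n=\mu_n-\eta^\star=(\tilde v_n,\tilde b_n)$ and $V_n=e_n^\top\Lambda_ne_n$. For answer $n$, put
$$u_n=z_n^\top\eta^\star,\quad a_n=z_n^\top e_{n-1},\quad g_n=\sigma(u_n+a_n)-\sigma(u_n),\quad \varepsilon_n=r_n-\sigma(u_n),$$
and let $D_n=D(a_n,u_n)$ and $s_n=z_n^\top\Lambda_n^{-1}z_n$. Expanding (2) gives
$$V_n-V_{n-1}=-D_n+2a_n\varepsilon_n+s_n(\varepsilon_n-g_n)^2, \tag{6}$$
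$$\Lambda_ne_n=\Lambda_{n-1}e_{n-1}+z_n(h_na_n-g_n+\varepsilon_n). \tag{7}$$
The determinant lemma gives $\sum_{j\le n}h_js_j\le\log\det(\Lambda_n/\lambda)=O(\log n)$, with a deterministic bound.

The quantity $g_n$ has the sign of $a_n$. Since $|(\log\sigma')'|\le1$,
$$|g_n|\ge\max\{h_n,\sigma'(u_n)\}\,(1-e^{-|a_n|}). \tag{8}$$
Thus $D_n\ge-h_na_n^2$ always, and $D_n\ge0$ when $|a_n|\le1$. Since $|x|^p\sigma'(x)$ is bounded, we also have $h_n|a_n|^p\le C(1+|u_n|^p)$ for $p\in\{1,2,4\}$.

**Separating the threshold.** Let $X_j$ be the response shown in an absolute question $j$. Define
$$W_n=\lambda+\sum_{j\le n,\ \rm abs}h_j,\qquad \bar X_n=\frac1{W_n}\sum_{j\le n,\ \rm abs}h_jX_j,\qquad S_n=(\Lambda_n)_{vv}-W_n\bar X_n\bar X_n^\top.$$
Here $W_n=(\Lambda_n)_{bb}$, the center $\bar X_n$ lies in the cube, and $S_n$ is a Schur complement. Dropping the index,
$$\theta^\top\Lambda\theta=\theta_v^\top S\theta_v+W(\bar X^\top\theta_v-\theta_b)^2, \tag{9}$$
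$$\|(X,-1)\|_{\Lambda^{-1}}^2=\|X-\bar X\|_{S^{-1}}^2+1/W,\qquad \|(\Delta,0)\|_{\Lambda^{-1}}^2=\|\Delta\|_{S^{-1}}^2. \tag{10}$$

Put $\beta_n=\bar X_n^\top\tilde v_n-\tilde b_n$, so that $V_n=\tilde v_n^\top S_n\tilde v_n+W_n\beta_n^2$. The last coordinate of $\Lambda_ne_n$ is $-W_n\beta_n$. By (7), a pairwise answer changes neither $W$ nor $\beta$. For an absolute answer, put $\zeta_n=\tilde v_{n-1}^\top(X_n-\bar X_{n-1})$. Then
$$a_n=\beta_{n-1}+\zeta_n,\qquad \beta_n-\beta_{n-1}=(h_n\zeta_n-g_n+\varepsilon_n)/W_n. \tag{11}$$
For a pairwise answer, set $\zeta_n=a_n$. In both cases $|\zeta_n|\le Z\|\tilde v_{n-1}\|$.

**Answer noise.** If $y_j$ is known before answer $j$, then almost surely
$$\sum_{j\le n}y_j\varepsilon_j=O_\omega\Big(\big(1+\textstyle\sum_{j\le n}y_j^2\big)^{3/5}\Big). \tag{12}$$
Indeed, $\sum_jy_j\varepsilon_j(1+\sum_{i\le j}y_i^2)^{-3/5}$ is an $L^2$-bounded martingale, and Kronecker's lemma applies.

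**Answered pairs.** An answer whose score reaches $\tau_G$ adds at least $2\tau_G$ to $\log\det\Lambda$. A block with no such answer is answered on the grid. Hence, whatever the answers, the $j$th answered pair is the $j$th grid pair for all but $O(\log n)$ indices $j\le n$. Averages of a bounded function over answered pairs therefore obey the strong law.

If $\lambda_{\min}(\Lambda_n)\to\infty$, all late answers are on the grid. In that case, let $\psi_j$ be a function of the preceding belief and the $j$th answered pair. Let $\bar\psi_j$ be its average over a fresh pair. On paths where these functions are bounded uniformly in $j$ and the pair,
$$\sum_{j\le n}(\psi_j-\bar\psi_j)=o(n)\quad\text{almost surely}. \tag{13}$$
To see this, use the belief held just before the $j$th grid position, truncate at each integer level, and apply Azuma's inequality.

**Uniform features.** For a unit vector $\theta$, Hoeffding's lemma gives $\mathbb Ee^{t\theta^\top X}\le e^{t^2/2}$. Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Thus $\theta^\top X$ and $\theta^\top\Delta$ have densities bounded by $1/\sqrt2$.

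### A.2 Coverage without a logarithmic loss

**Lemma 5.** *For almost every sequence of pairs there is $n_\ast$ such that the following hold for all $n\ge n_\ast$, whatever the answers.*

*(i) If $h_j\ge\underline h$ for at least half of the indices $j\le n$, then $S_n\succeq c\,\underline h\,nI$.*

*(ii) Suppose $\|\mu_j\|\le B$ for $n/8\le j<n$, and the questions with indices in $(n/2,n]$ are chosen greedily. Then $\Lambda_n\succeq c_BnI$, where $c_B>0$ depends only on $B$ and $d$.*

*Proof.* Let $\|\theta_v\|=1$, with $\theta_b$ arbitrary. The probability that one of a pair's three designs has $|\theta^\top z|<1/36$ is at most $3\sqrt2/36<1/8$. These events are unions of three slabs, so they form a Vapnik–Chervonenkis class. Apply the uniform strong law on the grid and the $O(\log n)$ discrepancy above. For large $n$ and all such $\theta$, at most $n/4$ answered pairs lie in the event. Hence $\theta^\top\Lambda_n\theta\ge\underline h\,n/(4\cdot36^2)$. Minimizing over $\theta_b$ in (9) proves (i).

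For (ii), put $\underline h=\sigma'(ZB)$. After enlarging $n_\ast$, part (i) gives $S_i\succeq c\,\underline h\,nI$ for $n/2-1\le i\le n$. If some question $i+1\in(n/2,n]$ is pairwise, greediness and (10) give
$$\underline h/W_i\le Z^2/(4c\,\underline h\,n).$$
Otherwise $W_n\ge\underline h\,n/2$. In either case $W_n/n$ is bounded below in terms of $B$ and $d$. Equation (9) and $\|\bar X_n\|\le\sqrt d$ finish the proof. ∎

### A.3 Bounded estimates

We use the following observation twice. Let $E_n\ge0$, let $A_n\ge0$ be nondecreasing, and let $y_j$ be known before answer $j$. Suppose that $y_j^2\le KE_{j-1}$ and
$$E_n+\kappa\sum_{j\le n}|y_j|\le K(1+A_n)+2\sum_{j\le n}y_j\varepsilon_j\quad\text{for all }n. \tag{14}$$
Put $Y_n=1+\max_{j\le n}E_j+\sum_{j\le n}|y_j|$. Then $\sum_{j\le n}y_j^2\le KY_n^{3/2}$, so (12) gives $Y_n\le K(1+A_n)+KY_n^{9/10}$. Therefore $Y_n=O_\omega(1+A_n)$.

**1. Bound the weights.** The true logits are bounded for a fixed user, so (8) gives $D_n\ge\kappa|a_n|-K$. Also $s_n\le Z^2/\lambda$ and $a_n^2\le Z^2V_{n-1}/\lambda$. By (6), condition (14) holds with $E_n=V_n$, $y_j=a_j$ and $A_n=n$. Hence $V_n+\sum_{j\le n}|a_j|\le Kn$.

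At least half of the first $n$ answers thus have $|a_j|\le2K$, and so $h_j\ge\kappa$. Lemma 5(i) gives
$$S_n\succeq\kappa nI. \tag{15}$$
It follows that $\|\tilde v_n\|^2\le V_n/(\kappa n)$ is bounded, and so is $\zeta_n$.

**2. Bound the threshold.** At an absolute answer, write $\beta=\beta_{n-1}$ and drop the index $n$ elsewhere. By (11), the increment of $W\beta^2$ is
$$h\beta^2+2\beta(h\zeta-g)+2\beta\varepsilon+(h\zeta-g+\varepsilon)^2/W.$$
Since $a-\beta=\zeta$ is bounded, this is at most $K-\kappa|\beta|+2\beta\varepsilon$. Apply (14) with $E_n=W_n\beta_n^2$, with $y_j=\beta_{j-1}\mathbf 1\{j\text{ absolute}\}$, and with $A_n$ the number of absolute answers. We obtain $W_n\beta_n^2+\sum_{j\le n}|y_j|\le K(1+A_n)$.

At least half of the absolute answers therefore have $|\beta_{j-1}|\le4K$, and hence $h_j\ge\kappa$. This gives $W_n\ge\kappa(1+A_n)$, so $\beta_n$ is bounded. Consequently $\mu_n$ is bounded.

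For exact DUAL, Lemma 5(ii) and $\|\Lambda_n\|\le\lambda+nZ^2/4$ now prove the first assertion of Proposition 1. For both policies, $\inf_jh_j>0$, so $\sum_{j\le n}s_j=O_\omega(\log n)$. Equations (6) and (12) then give
$$V_n=-\sum_{j\le n}D_j+O_\omega(n^{3/5}). \tag{16}$$

### A.4 An energy that tolerates threshold error

Define
$$\varphi(t)=(|t|-\tfrac12)_+^3\,e^{12|t|},\qquad \widetilde V_n=V_n+W_n\varphi(\beta_n).$$
The function $\varphi$ is even and twice continuously differentiable. It satisfies $\varphi'\ge12\varphi$ on $[0,\infty)$, and $\varphi(t)\ge4t^2$ for $t\ge7/8$. Since $\beta_n$ is bounded, $V_n\le\widetilde V_n\le KV_n$.

Put $\Psi_n=-D_n$ for a pairwise answer. For an absolute answer, put
$$\Psi_n=-D_n+h_n\varphi(\beta_{n-1})+\varphi'(\beta_{n-1})(h_n\zeta_n-g_n).$$
Expand $W_n\varphi(\beta_n)$ using (11). The Taylor remainder is at most $K/W_n\le Ks_n$. Equations (6) and (12) therefore give, for all $0\le m<n$,
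$$\widetilde V_n\le\widetilde V_m+\sum_{m<j\le n}\Psi_j+Kn^{3/5}. \tag{17}$$

**Lemma 6.** *For every value of $\beta_{n-1}$,*
$$\Psi_n\le Ce^{C(|u_n|+|\zeta_n|)}\,\mathbf 1\{|\zeta_n|>1/8\}.$$

*Proof.* The pairwise case follows from the two bounds on $D_n$ after (8). For an absolute answer, drop the indices. Changing the signs of $(u,\beta,\zeta)$ preserves $\Psi$, so assume $\beta\ge0$. Since $\varphi'\ge12\varphi$,
$$g-h\zeta\ge h/6\quad\Longrightarrow\quad\Psi\le-D-h\varphi(\beta). \tag{18}$$

First suppose $|\zeta|\le1/8$. If $\beta\le1/2$, then $|a|\le1$ and $\Psi=-D\le0$. If $\beta>1/2$, then $a\ge3/8$, and (8) gives
$$g-h\zeta\ge h(1-e^{-3/8}-1/8)\ge h/6.$$
When $a\le1$, we have $D\ge0$. When $a>1$, we have $\beta>7/8$, so $\varphi(\beta)\ge4\beta^2\ge a^2$. In both cases (18) gives $\Psi\le0$.

Now suppose $|\zeta|>1/8$. If $\beta\ge3+2|u|+2|\zeta|$, then $g\ge e^{-|u|}/8$ by (8), while $h\le e^{-\beta+|u|+|\zeta|}$. Hence $g/h\ge e^{|\zeta|}\ge1+|\zeta|$. Since also $\varphi(\beta)\ge a^2$, (18) gives $\Psi\le0$. For smaller $\beta$, each of $ha^2$, $h\varphi(\beta)$ and $|\varphi'(\beta)(h\zeta-g)|$ is at most $Ce^{C(|u|+|\zeta|)}$. ∎

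**Lemma 7 (Capture).** *Almost surely, $\liminf_nV_n/n=0$ implies $V_n=O_\omega(n^{3/5})$. The premise holds whenever $\mu_n$ has a limit.*

*Proof.* By (15), there is $\epsilon>0$ such that $V_j\le\epsilon j$ implies $|\zeta_{j+1}|\le1/8$, and hence $\Psi_{j+1}\le0$. Choose $m$ such that $\widetilde V_m\le\epsilon m/2$ and such that the last term of (17) is at most $\epsilon n/2$ for all $n\ge m$. Induction in (17) gives
$$V_n\le\widetilde V_m+Kn^{3/5}\le\epsilon n\qquad(n\ge m).$$

If $e_n$ converges, then
$$V_n=\lambda\|e_n\|^2+\sum_{j\le n}h_j(z_j^\top e_n)^2=\sum_{j\le n}h_ja_j^2+o(n).$$
Comparison with (16) gives $\sum_{j\le n}a_jg_j=o(n)$. Boundedness gives $a_jg_j\ge\kappa a_j^2$, so $V_n=o(n)$. ∎

Under exact DUAL, $V_n/n$ is comparable to $\|e_n\|^2$. Lemma 7 thus completes the proof of Proposition 1.

### A.5 Proof of Theorem 2(a)

Write $\delta=\delta(\eta^\star)$ and assume $\delta\le1/4$. Then $\Pr(|v^{\star\top}X-b^\star|<4)\ge3/4$. The density bound gives $\|v^\star\|\le C$, and symmetry gives $|b^\star|<4$. Let $\bar u$ be the largest magnitude among a pair's three true logits. Each exponential moment of $\bar u$ has a universal bound. Proposition 1 allows us to use (13).

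**1. Make the weight coverage universal.** Equation (16) and $V_n\ge0$ give, eventually,
$$2\sum_{j\le n}a_jg_j\le\sum_{j\le n}h_ja_j^2+o(n)\le C\sum_{j\le n}(1+\bar u_j^2)+o(n)\le Cn.$$
Choose a universal $C_1$ with $\Pr(\bar u>C_1)\le1/8$. Eventually at most $n/4$ answers have $|u_j|>C_1$. Among the others, (8) gives $a_jg_j\ge c|a_j|$ whenever $|a_j|\ge1$. At most $n/4$ of them can therefore have $|a_j|>C_2$, for a universal $C_2$. Lemma 5(i) gives
$$S_n\succeq cnI\quad\text{eventually}. \tag{19}$$

**2. Show that the weight error is small.** Put $y_n=V_n/\sqrt{nW_n}$ and $\bar y=\limsup_ny_n$. Since $W_n\ge\kappa n$, we have $\bar y<\infty$. Let $I_j$ indicate that the $j$th answered pair has a true logit that is not moderate. By (16),
$$V_n\le\sum_{j\le n}I_jh_ja_j^2+o(n).$$

Cauchy–Schwarz gives $\mathbb E[I(1+\bar u^4)]\le C\sqrt\delta$. Hence the absolute answers contribute at most
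$$\sqrt{W_n}\,\Big(\sum_{j\le n}I_jh_ja_j^4\Big)^{1/2}\le C\delta^{1/4}\sqrt{nW_n}+o(n).$$
By (19), $\|\tilde v_j\|^2\le Cy_j\sqrt{W_j/j}$ for large $j$. Using (13), Cauchy–Schwarz and $W_j\le W_n$, the pairwise answers contribute at most
$$\sum_{j\le n}I_j(\tilde v_{j-1}^\top\Delta_j)^2\le C\sqrt\delta\sum_{j<n}\|\tilde v_j\|^2+o(n)\le C\sqrt\delta\,\bar y\sqrt{nW_n}+o(n).$$
Thus $\bar y\le C\delta^{1/4}+C\sqrt\delta\,\bar y$. For a sufficiently small universal $\delta_0$, we obtain $\bar y\le C\delta^{1/4}$. In particular, $\bar\epsilon:=\limsup_n\|\tilde v_n\|$ satisfies $\bar\epsilon^2\le C\delta^{1/4}$.

We must also control the adaptively chosen center. Jensen's inequality and the strong law for the finitely many fourth moments give, eventually,
$$W_n(\tilde v_n^\top\bar X_n)^4\le\sum_{j\le n,\ \rm abs}h_j(\tilde v_n^\top X_j)^4\le Cn\|\tilde v_n\|^4\le Cy_n^2W_n.$$
The factor $W_n$ cancels, so the rarity of absolute questions costs nothing. After decreasing $\delta_0$, we have $|\tilde v_n^\top\bar X_n|\le1/16$ and $\|\tilde v_n\|\le1$ eventually.

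**3. Show that a small error vanishes.** On the $j$th answered pair, let $Y_j=|\tilde v_{j-1}^\top X^A|+|\tilde v_{j-1}^\top X^B|$. Eventually $|\zeta_j|\le Y_j+1/16$, so $|\zeta_j|>1/8$ implies $16Y_j>1$. Lemma 6 gives
$$\Psi_j\le Ce^{C(\bar u_j+Y_j)}Y_j^4.$$
By Hölder's inequality and the sub-Gaussian bound, the right side has fresh-pair mean at most $C\|\tilde v_{j-1}\|^4$. Equations (13), (17) and (19) now give
$$c\,\bar\epsilon^2\le\limsup_nV_n/n\le C\bar\epsilon^4.$$
Since $\bar\epsilon^2\le C\delta_0^{1/4}$, a last universal decrease of $\delta_0$ forces $\bar\epsilon=0$. Then $V_n=o(n)$, and Proposition 1 gives $\mu_n\to\eta^\star$. ∎

### A.6 Proof of Theorem 2(b)

Condition on the sequence of pairs. The trajectory is then a function of the answers alone. Call $\eta$ *reachable* if some infinite answer sequence gives $\mu_n\to\eta$. Since $\delta(0)=0$, part (a) makes $0$ reachable for almost every sequence of pairs. Fix such a sequence for which Lemma 5 also holds.

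Put $B=\|\eta^\star\|+1$, and choose $r>0$ with $2r\le1/Z$ and $Z^2r^2\le c_B/(4Z^2)$. Let $\eta,\eta'$ have norm at most $\|\eta^\star\|$. Suppose $\eta$ is reachable and $\|\eta-\eta'\|\le r$. We show that user $\eta'$ is learned with positive conditional probability. All errors below are measured from $\eta'$.

Take an answer sequence leading to $\eta$. For all large $m$, it has $\|e_j\|\le2r$ for $m/8\le j\le m$. Its first $m$ answers have positive probability under $\eta'$, and we condition on them. Let $\tau$ be the first $n>m$ with $\|e_n\|>1/Z$. For $m<n\le\tau$, we have $D_n\ge0$ and $h_n\ge\sigma'(ZB)$. Lemma 5(ii) also gives $\Lambda_n\succeq c_BnI$.

For large $m$, Azuma's inequality and a union bound show that, with probability at least $1/2$,
$$\Big|\sum_{m<j\le n\wedge\tau}a_j\varepsilon_j\Big|\le n^{3/5}\quad\text{for all }n>m.$$
On this event, (6) and $V_m\le4\lambda r^2+mZ^2r^2$ give
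$$c_Bn\|e_n\|^2\le mZ^2r^2+3n^{3/5}\qquad(m<n\le\tau),$$
provided $m$ is large. The right side is then less than $c_Bn/Z^2$. Hence $\tau=\infty$ and $e_n\to0$.

In particular, $\eta'$ is reachable. Finitely many steps of length at most $r$ connect $0$ to $\eta^\star$. Thus $\mathcal C$ has positive conditional probability for almost every sequence of pairs. ∎

### A.7 Proof of Theorem 2(c)

Consider a path with infinitely many pairwise-only epochs. We show that such paths form a null set.

**1. Pairwise-only epochs learn the weights.** Let
$$\mathcal L(v)=\mathbb E\big[\log(1+e^{v^\top\Delta})-\sigma(v^{\star\top}\Delta)\,v^\top\Delta\big]+\text{constant},\qquad\mathcal L(v^\star)=0.$$
This function is strictly convex, is minimized at $v^\star$, and has bounded first and second derivatives. Let $v_n$ be the weight part of $\mu_n$. In a pairwise-only epoch the pair is fresh, and
$$v_n-v_{n-1}=S_n^{-1}\Delta_n(\varepsilon_n-g_n),\qquad S_n=S_{n-1}+h_n\Delta_n\Delta_n^\top.$$
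By (15) and Taylor's formula,
$$\mathcal L(v_n)-\mathcal L(v_{n-1})=-\|\nabla\mathcal L(v_{n-1})\|_{S_{n-1}^{-1}}^2+\xi_n+O_\omega(n^{-2}).$$
Here $\xi_n$, set to zero outside these epochs, is a martingale difference with conditional variance $O_\omega(n^{-2})$. Thus $\sum_n\xi_n$ converges almost surely. Since $S_i\preceq KiI$, uniformly over $n_j\le m\le n\le n_{j+1}$ in pairwise-only epochs,
$$\mathcal L(v_n)\le\mathcal L(v_m)-\kappa\sum_{m\le i<n}\frac{\|\nabla\mathcal L(v_i)\|^2}{i}+o(1)\qquad(j\to\infty).$$
Applied to the whole epoch, this gives an index $i$ with $\|\nabla\mathcal L(v_i)\|^2=O_\omega(1/\log j)$. The estimates are bounded, so $\mathcal L(v_i)\to0$ along these indices. Applying the inequality again with $m=i$ gives $v_{n_{j+1}}\to v^\star$ along the pairwise-only epochs.

**2. The guard stops acting.** In such an epoch, $W_{n_{j+1}}=W_{n_j}=o(n_{j+1})$. Since $\beta_n$ is bounded, step 1 gives $V_{n_{j+1}}=o(n_{j+1})$ along these epochs. Lemma 7 then gives $V_n=O_\omega(n^{3/5})$ along the whole sequence.

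No two consecutive epochs are pairwise-only. For any large $j$, apply Lemma 5(ii) at the end of a greedy epoch among $j-2$ and $j-1$. It gives $\Lambda_n\succeq\kappa n_{j-1}I$ for $n\ge n_j$. Therefore
$$\max_{n_j\le n\le n_{j+1}}\|e_n\|^2\le Kn_{j+1}^{3/5}/n_{j-1}=o(j^{-4}).$$
All late tests pass, which contradicts the assumption on the path.

**3. Identify the limit.** Almost surely, all late epochs use exact DUAL and pass their tests. Since $\sum_j\gamma/j^2<\infty$, the sequence $\mu_n$ converges. Lemma 7 gives $V_n=o(n)$, and Lemma 5(ii) gives $\Lambda_n\succeq\kappa nI$. The limit is therefore $\eta^\star$. ∎

## B Proof of the Exact Limits

Under either policy, almost surely $\Lambda_n\succeq\kappa nI$, and all late questions are greedy and on the grid. We work on $\mathcal C$.

**1. Linearize the estimate.** Put $\Xi_n=\sum_{j\le n}z_j\varepsilon_j$. Azuma's inequality gives $\Xi_n=O_\omega(\sqrt{n\log n})$. Since $|h_ja_j-g_j|\le a_j^2$, summing (7) gives
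$$\Lambda_ne_n=\Xi_n+O\Big(1+\sum_{j<n}\|e_j\|^2\Big).$$
Lemma 7 gives $\|e_n\|=O_\omega(n^{-1/5})$. One substitution improves this to $O_\omega(n^{-2/5})$, and a second to $O_\omega(\sqrt{\log n/n})$. Hence
$$\Lambda_ne_n=\Xi_n+O_\omega(\log^2n). \tag{20}$$

**2. Bound the certificate.** Taylor's formula gives
$$\sigma(z_j^\top\mu_n)=\sigma(u_j)+h_jz_j^\top e_n+O(\|e_n\|^2+\|e_{j-1}\|^2).$$
Consequently,
$$\nabla F_n(\mu_n)=\lambda\eta^\star+\Lambda_ne_n-\Xi_n+O_\omega(\log^2n)=O_\omega(\log^2n).$$
Boundedness of $\mu_n$ gives $H_n\succeq\kappa\Lambda_n$. Thus $\nu_n=O_\omega(\log^2n/\sqrt n)$ and $\rho_n=O_\omega(n^{-1/2})$. Once $\chi_n\le1/2$, we have $R_n\le2\nu_n$. Equation (3) proves part (a).

**3. Identify the precision.** Assume $v^\star\ne0$ from now on. Fix $\epsilon>0$. The belief concentrates at $\eta^\star$. Eventually, therefore, the absolute question concerns $X^+$ on every pair whose three true logits exceed $\epsilon$ in magnitude. The limiting frequency of the other pairs tends to zero with $\epsilon$. Hence the two available precision increments at answer $n$ differ from $J_a$ and $J_p$ by at most $\iota_n$, where $\sum_{j\le n}\iota_j=o(n)$.

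Let $M_n=\Lambda_n/n$. For every rational symmetric matrix $\Theta$, the strong law gives
$$\limsup_n\operatorname{tr}(\Theta M_n)\le\mathbb E\max_c\operatorname{tr}(\Theta J_c)=\max_{M\in\mathcal M}\operatorname{tr}(\Theta M).$$
By separation, every limit point of $M_n$ lies in $\mathcal M$.

Put $\vartheta_n=\log\det M^\star-\log\det M_n$ and $\ell_n=h_nz_n^\top\Lambda_{n-1}^{-1}z_n=O_\omega(1/n)$. The determinant lemma gives
$$n\vartheta_n-(n-1)\vartheta_{n-1}=\vartheta_{n-1}+k-(n-1)\ell_n+O_\omega(1/n).$$
Let $\pi^\star$ attain $M^\star$, and let $J_n^\star$ be $\pi^\star J_a+(1-\pi^\star)J_p$ on the $n$th answered pair. Concavity of $\log\det$ and greediness give, respectively,
$$\vartheta_{n-1}+k\le\operatorname{tr}(M_{n-1}^{-1}M^\star),\qquad (n-1)\ell_n\ge\operatorname{tr}(M_{n-1}^{-1}J_n^\star)-K\iota_n.$$
The difference of the two traces has fresh-pair mean zero. Summing and using (13) gives $\limsup_n\vartheta_n\le0$. Uniqueness of the maximizer yields $M_n\to M^\star$.

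**4. Apply martingale limit theorems.** The martingale $\Xi_n$ has bounded increments. Its predictable covariance $\sum_{j\le n}\sigma'(u_j)z_jz_j^\top$ diverges almost surely in every direction, and equals $nM^\star+o(n)$ on $\mathcal C$.

Stout (1970) shows that a scalar martingale with bounded increments and predictable variance $q_n\to\infty$, divided by $\sqrt{2q_n\log\log q_n}$, has limit superior one. Apply this in a countable dense set of directions, and use finite nets of the sphere. We obtain
$$\limsup_n\frac{\|(M^\star)^{-1/2}\Xi_n\|^2}{2n\log\log n}=1.$$
With (20), this proves the iterated-logarithm claim.

If $\Pr(\mathcal C)=1$, the normalized predictable covariance converges almost surely to $M^\star$. Together with bounded increments, this is the hypothesis of the martingale functional central limit theorem (Ethier & Kurtz, 1986, Theorem 7.1.4). It gives
$$\big(n^{-1/2}\Xi_{\lfloor ns\rfloor}\big)_{s\in[0,1]}\Rightarrow\big((M^\star)^{1/2}\mathcal B_s\big)_{s\in[0,1]}. \tag{21}$$
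Equation (20) then gives the normal limit in part (c).

**5. Expand the mistake probability.** Consider a belief $\mathcal N(\eta^\star+e,\Sigma)$ with $e\to0$ and $\varsigma:=\|\Sigma\|^{1/2}\to0$. We first compare DUAL's action with the action that is best at the belief mean.

Let $d_1\le d_2$ be the gaps from the largest predicted value to the other two. The action that is best at the mean has belief probability at least
$$\Phi\big(d_1/(Z\varsigma)\big)-\Phi\big(-d_2/(Z\varsigma)\big),$$
where $\Phi$ is the standard normal distribution function. For each $\epsilon>0$ there is $C_\epsilon$ such that this exceeds $1/2$ when $d_1>\epsilon\varsigma$ and $d_2>C_\epsilon\varsigma$. The predicted values of A and B are independent and have bounded densities. The excluded pairs therefore have probability $O(\epsilon\varsigma+C_\epsilon^2\varsigma^2)$. Thus the two actions differ with probability $o(\varsigma)$.

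The action that is best at the mean can err only if some true logit has magnitude at most $Z\|e\|$. DUAL's mistake probability is therefore $O(\|e\|+\varsigma)$. The number of answers before interaction $t$ is $tQ/L+O(1)$, so these conditional probabilities sum to $O_\omega(\sqrt{T\log\log T})$. Lévy's extension of the Borel–Cantelli lemma completes part (b).

Now assume $|b^\star|<\|v^\star\|_1$. Write $e=\epsilon\theta$ with $\epsilon\downarrow0$, and pass to a subsequence on which the unit vectors $\theta$ converge. The three true values lie within $Z\epsilon$ of each other with probability $O(\epsilon^2)$. Outside that event, the action that is best at the mean errs exactly when the two largest values change order.

Up to $O(\epsilon^2)$, a reversal between A and abstention has probability
$$\epsilon\Pr(U<b^\star)\int_{-Z}^{Z}f(b^\star+\epsilon y)\,\Pr\big(y(y+\theta_v^\top X-\theta_b)<0\ \big|\ U=b^\star+\epsilon y\big)\,dy.$$
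The section measures $f(u)\Pr(\,\cdot\mid U=u)$ are weakly continuous at interior levels of the cube. Also $\int\mathbf 1\{y(y+x)<0\}\,dy=|x|$. Dominated convergence makes the display equal to $\Gamma_{\rm acc}(e)/2+o(\epsilon)$. Response B contributes the same amount.

Up to $O(\epsilon^2)$, a reversal between A and B has probability
$$\epsilon\int_{b^\star}^\infty\!\int_{-Z}^Zf(u)f(u+\epsilon y)\,\Pr\big(y(y+\theta_v^\top(X-X'))<0\ \big|\ U=u+\epsilon y,\ U'=u\big)\,dy\,du.$$
The same argument gives $\Gamma_{\rm rank}(e)+o(\epsilon)$. Since the subsequence was arbitrary,
$$\Pr(\text{mistake}\mid\text{belief})=\Gamma(e)+o(\|e\|+\varsigma). \tag{22}$$

**6. Sum the mistakes.** Suppose $\Pr(\mathcal C)=1$. By (20) and (22), the conditional mistake probability after $n$ answers is
$$\Gamma\big((M^\star)^{-1}\Xi_n\big)/n+o\big(\|\Xi_n\|/n+n^{-1/2}\big).$$
Since $\mathbb E\|\Xi_n\|\le Z\sqrt n$, the remainders sum to $o_P(\sqrt T)$. The leading terms from interactions $t\le\epsilon T$ have total mean $O(\sqrt{\epsilon T})$.

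Divide the remaining sum by $\sqrt T$. By (21), with $TQ/L$ answers, and the continuous mapping theorem, it converges in law to the expression in (5) with the integral restricted to $[\epsilon,1]$. The omitted integral has mean $O(\sqrt\epsilon)$, so we may let $\epsilon\downarrow0$.

Finally, $N_T$ minus the sum of conditional probabilities is a martingale with predictable variance $O_P(\sqrt T)$. It is therefore $o_P(\sqrt T)$. This proves (5). ∎

## C Proof of the Comparison with Absolute-Only Questions

For $\xi\sim\mathcal N(0,I)$, we have $\mathbb E|z^\top M^{-1/2}\xi|=\sqrt{2/\pi}\,\|z\|_{M^{-1}}$, where $\pi$ in this formula is the usual constant. It therefore suffices to compare the quadratic forms (10) under the two boundary measures in (4). Multiply all information matrices by four, which leaves the ratios unchanged. The curvature weights become $w_c=4\sigma'(z_c^\top\eta^\star)\le1$. We use the decomposition $(W,\bar X,S)$ of (9) for these matrices too.

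### C.1 Many features

The fixed acceptance rate and Chebyshev's inequality give $b^\star=O(\|v^\star\|)$. By Hoeffding's inequality, outside an event of probability $o(d^{-2})$ we have, uniformly,
$$w_c=1-o(1),\qquad \|X^+\|^2\sim d/3,\qquad \|\Delta\|^2\sim2d/3. \tag{23}$$
Matrix remainders below are in operator norm.

**1. Compute the single-channel matrices.** First, $P:=\mathbb E[w_p\Delta\Delta^\top]=\frac23I+o(1)$. The better candidate has the same law as the negative of the worse one, so $\mathbb E[X^+X^{+\top}]=I/3$. Its mean is $m=\frac12\mathbb E[\operatorname{sign}(v^{\star\top}\Delta)\Delta]$, and Cauchy–Schwarz gives $\|m\|^2\le1/6$. Thus $M_a$ has
$$W_a=1+o(1),\qquad \bar X_a=m+o(1),\qquad S_a=I/3-mm^\top+o(1). \tag{24}$$

**2. Find the optimal mixture.** Let $\pi^\star$ attain $M^\star$, and put $\alpha=\mathbb E\pi^\star$. Then $W\le\alpha$ and
$$S=P+\mathbb E\big[\pi^\star(w_aX^+X^{+\top}-w_p\Delta\Delta^\top)\big]-W\bar X\bar X^\top.$$
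Use $\det M^\star=W\det S$, concavity of $\log\det$ at $P$, and (23). They give
$$\log\det M^\star\le\log\det P+\log\alpha-(\tfrac12+o(1))\alpha d+o(1).$$
The constant rule $2/d$ has threshold precision $2W_a/d$ and Schur complement $(1-2/d)P+(2/d)S_a$. Its log-determinant is $\log\det P+\log(2/d)-1+o(1)$. The function $\log y-y/2$ has its unique maximum at $y=2$, so optimality forces $\alpha d\to2$.

By Cauchy–Schwarz, $\mathbb E[\pi^\star(\theta^\top X^+)^2]$ and $\mathbb E[\pi^\star(\theta^\top\Delta)^2]$ are at most $C\sqrt\alpha$ for every unit $\theta$. Jensen's inequality gives the same bound for $W(\theta^\top\bar X)^2$. Hence $M^\star$ has
$$W\sim2/d,\qquad \|\bar X\|^2=O(\sqrt d),\qquad S=\tfrac23I+o(1). \tag{25}$$

**3. Transfer concentration to the boundaries.** In this step, rescale $(v^\star,b^\star)$ so that $\|v^\star\|=1$. This only multiplies the boundary measures by a constant. Let $E$ be a measurable subset of the section $\{U=u\}$. One of $\pm v^\star$ is a point of the cube at distance at least one from that hyperplane. Contract $E$ toward this point by all fractions in $[0,1/d]$. The volume swept out gives
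$$f(u)\Pr(E\mid U=u)\le Cd\,\Pr\{\operatorname{dist}(X,E)\le2/\sqrt d\}.$$
Fix $\epsilon>0$. By Hoeffding's inequality, the left side is exponentially small in $d$ for the events $|\|X\|^2-d/3|>\epsilon d$ and $|\theta^\top X|>\epsilon\sqrt d$. This holds uniformly in $u$ and in the unit vector $\theta$.

The density $f$ is symmetric and unimodal, with variance $1/3$. The fixed acceptance rate and Chebyshev's inequality therefore bound $f(b^\star)$ and $\int_{b^\star}^\infty f^2$ away from zero. Under either normalized boundary measure, it follows that $\|X\|^2/d\to1/3$ and $m^\top X/\sqrt d\to0$ in probability. Under the ranking measure, conditioning on $X'$ also gives $X^\top X'/d\to0$, and hence $\|X-X'\|^2/d\to2/3$.

Substitute (24) and (25) into (10). On the acceptance boundary, $\|z\|_{M^{-1}}^2/d$ tends in probability to $\frac12+\frac12=1$ for $M^\star$ and to $1$ for $M_a$. On the ranking boundary, the limits are $1$ and $2$. These normalized forms are uniformly bounded, so bounded convergence proves part (a).

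### C.2 One feature

Here $X^+=\max\{X^A,X^B\}$, which has mean $1/3$ and variance $2/9$. The ranking term in (4) vanishes, and the acceptance boundary is the single design $z=(1/3,-1)$. As $t\downarrow0$, the weights $w_c$ tend uniformly to one. By compactness and uniqueness, $M^\star$ and $M_a$ converge to their unit-weight versions $M^\circ$ and $M_a^\circ$.

Equation (10) gives $z^\top(M_a^\circ)^{-1}z=1$ and $z^\top(M^\circ)^{-1}z\ge1/\alpha^\circ$, where $\alpha^\circ=M^\circ_{bb}$ is the optimal probability of an absolute question. If $\alpha^\circ=1$, then $M^\circ=M_a^\circ$. But at the pair $(1,-1)$, the forms (10) for $M_a^\circ$ equal $3$ for the absolute question and $18$ for the pairwise question. Moving a little probability to the pairwise question near that pair increases the determinant. Hence $\alpha^\circ<1$, which proves part (b). ∎
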